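# Minimax Rates for the GARCH Part of a Dynamic Covariance Structure with Rough Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Box and Zhang (2015) estimate the GARCH parameters of a dynamic factor model from nonparametric residuals. With three times differentiable loadings, their rate is at best $(\log n/n)^{2/5}$. We study how far this can be improved. We take $p$ series with GARCH(1,1) errors that are independent of the factors, have ARCH coefficients bounded away from zero, and have power tails with indices in $[\kappa_0,\kappa]$, where $8<\kappa_0<\kappa$. Factors and errors are geometrically mixing, and the innovation laws are unknown. If the factors are bounded and the intercepts and loadings lie in a Hölder ball of any positive order, the minimax rate is $\sqrt{\log(2p)/n}$ for $\log p\le n^{1/4}$. If the systematic part is only measurable and bounded by $L\in[2,n^{1/\kappa}]$, and $p$ is polynomial in $n$, the minimax rate for the ARCH and GARCH coefficients is $\sqrt{L^\kappa/n}$ up to logarithms. The estimator attaining this rate never uses the factors. The lower bound allows them to be observed.

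## 1 Introduction

A factor model splits a conditional covariance matrix into a systematic part and an idiosyncratic part. The second is usually fitted to the residuals of the first, so its accuracy appears to depend on how well the loadings can be estimated.

Guo, Box and Zhang (2015), henceforth GBZ, consider $q$ observed factors $X_t$ and $p$ returns
$$y_{k,t}=g_k(X_{t-1}^{\rm T}\beta)+X_t^{\rm T}\mathbf a_k(X_{t-1}^{\rm T}\beta)+\epsilon_{k,t},\tag{1.1}$$
with GARCH errors independent of the factors. They apply quasi-maximum likelihood to local linear residuals. Their Theorem 1(IV) gives the GARCH parameters the same rate as the loadings, $h_1^2+\{\log n/(nh_1)\}^{1/2}$, where $h_1$ is a bandwidth.

Root-$n$ estimation of GARCH parameters is known for parametric means; see Francq and Zakoïan (2004) and Meitz and Saikkonen (2011). For rough means, the sharp results we know concern independent errors. Shen, Gao, Witten and Han (2020) showed that with an $s$-Hölder mean and a univariate random design, the minimax rate for the error variance is $n^{-4s/(4s+1)}\vee n^{-1/2}$. Root-$n$ estimation then needs $s\ge1/4$. With merely bounded means and normal errors, the rate is $\log\log n/\log n$ (Kotekal, 2024).

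The closest positive result is that of Jin, Mackey and Syrgkanis (2025). For independent observations, they estimate the $j$th error cumulant at rate $n^{-1/2}+r^j$ from a first step with error $r$. A slow first step therefore calls for cumulants of high order, which errors with power tails do not have. Their bound also gives no consistency unless $r$ is small.

We work with the following extension of (1.1):
$$y_{k,t}=\mu_k(X_{t-1},X_t)+\epsilon_{k,t},\qquad |\mu_k|\le L,\tag{1.2}$$
$$\epsilon_{k,t}=\sigma_{k,t}\eta_{k,t},\qquad \sigma_{k,t}^2=\omega_k+\alpha_k\epsilon_{k,t-1}^2+\gamma_k\sigma_{k,t-1}^2 .\tag{1.3}$$
We observe $X_0,\dots,X_n$ and $y_{k,1},\dots,y_{k,n}$ for $k\le p$, and estimate $\theta_k=(\omega_k,\alpha_k,\gamma_k)$. Appendix A states the conditions. The main ones are independence of errors and factors, geometric mixing, $\alpha_k$ bounded away from zero, and power tails with index in $[\kappa_0,\kappa]\subset(8,\infty)$. For $p$ polynomial in $n$ we obtain three conclusions.

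1. For fixed $L$, Hölder continuity of any order gives the optimal rate $\sqrt{\log(2p)/n}$. There is no threshold at $1/4$.
2. For fixed $L$ and no smoothness, the rate is still $n^{-1/2}$ up to logarithms, and the factors are not needed.
3. With no smoothness and $2\le L\le n^{1/\kappa}$, the minimax rate for $(\alpha_k,\gamma_k)$ is $(nL^{-\kappa})^{-1/2}$ up to logarithms. The effective sample size is thus the number of errors that exceed the amplitude of the systematic part.

The upper bounds use cumulants tilted by $e^{iuy_{k,t}}$. A bounded signal adds an analytic function of $u$ to them, whereas power tails make the contribution of the errors singular at $u=0$. Projecting out polynomials nearly removes the first and keeps enough of the second. Gassiat, Le Corff and Lehéricy (2022) also exploit analyticity of a signal's characteristic function, in deconvolution with independent noise components. Our moment identities are in the spirit of Kristensen and Linton (2006). For the lower bound, we hide a second ARCH process in the intercept and exchange its role with that of the error.

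Section 2 describes the estimators and Section 3 their tuning parameters. Section 4 states the results. The conditions and proofs are in the appendix.

## 2 Estimation procedure

We treat one series at a time and drop $k$. Put $\lambda=\operatorname{var}(\eta_t^2)$. The vector $\vartheta=(\omega,\alpha,\gamma,\lambda)$ lies in the compact set $\Theta$ of Assumption A3.

### 2.1 Tilted cumulants

For a stationary sequence $z$, write $E_u(\cdot)=E(\cdot\,e^{iuz_0})/Ee^{iuz_0}$ and $\tilde z_t=z_t-E_uz_t$. For $t\ge1$ define
$$S_t=E_u\tilde z_t^2,\qquad F_t=E_u\tilde z_t^4-3S_t^2,\qquad G_t=E_u\tilde z_t^2\tilde z_{t+1}^2-S_tS_{t+1}-2(E_u\tilde z_t\tilde z_{t+1})^2,$$
and let $\Gamma^z(u)=(S_1,S_2,F_1,F_2,G_1,G_2,G_3)^{\rm T}$. Then $\Gamma^z=\Psi(M)$, where $M$ collects the moments
$$M_{\mathbf j}(u)=E\big(z_1^{j_1}z_2^{j_2}z_3^{j_3}z_4^{j_4}e^{iuz_0}\big),\qquad j_1+\dots+j_4\le4,$$
and $\Psi$ is a polynomial map of the ratios $M_{\mathbf j}/M_{\mathbf 0}$.

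The entries of $\Gamma^z$ are joint cumulants under $E_u$. For independent sequences, the formal tilted moment generating series multiply, so their logarithms add:
$$\Gamma^{z+z'}=\Gamma^z+\Gamma^{z'}.\tag{2.1}$$

### 2.2 Estimation from one block

Define
$$\rho=\alpha+\gamma,\quad \tau=\alpha^2\lambda,\quad \nu=\rho+\alpha\lambda,\quad \chi=(1+\lambda)/\nu,\quad \zeta=2\omega\rho^2\alpha\lambda(1-\gamma).$$
For a scale $T\ge1$, let $A_T(\vartheta)$ be the $3\times7$ matrix given by
$$A_T(\vartheta)\Gamma=\begin{pmatrix}S_2-\rho S_1\\ (G_3-\rho^2G_2)-(\rho^2+\tau)(G_2-\rho^2G_1)-T^{-2}\zeta S_1\\ (F_2-\rho^2F_1)-\chi(G_2-\rho^2G_1)-2T^{-2}\omega\rho(\chi\rho-3)S_1\end{pmatrix}.$$
Lemma B.1 shows that $A_T(\vartheta)\Gamma^{\epsilon/T}$ is constant in $u$ at the true parameter.

Let $\|f\|_K$ be the $L^2[-1,1]$ distance from $f$ to the complex polynomials of degree at most $K$, with vector coefficients if $f$ is a vector. Given $N$ consecutive observations, divide them by $T$ and call them $z_1,\dots,z_N$. Put
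$$\hat M_{\mathbf j}(u)=\frac1{N-4}\sum_{t=1}^{N-4}z_{t+1}^{j_1}\cdots z_{t+4}^{j_4}e^{iuz_t},\qquad\hat\Gamma=\Psi(\hat M),$$
$$\hat\vartheta\in\arg\min_{\vartheta'\in\Theta}\|A_T(\vartheta')\hat\Gamma\|_K.\tag{2.2}$$
If $\hat M_{\mathbf 0}$ has a zero in $[-1,1]$, take any point of $\Theta$.

### 2.3 Estimation of $\theta_k$

Take an odd number $J$ of blocks of length $N=\lfloor n/(2J)\rfloor$, separated by gaps of length $N$. Compute an estimate on each block and report the coordinatewise median, a device of Nemirovsky and Yudin (1983). There are two versions.

The *direct estimator* applies (2.2) to the returns themselves.

The *residual estimator* divides $[0,1]^{2q}$ into $\lceil N^{1/(40q)}\rceil^{2q}$ equal cubes. On the first third of the block, it averages $y_t$ over the times at which $(X_{t-1},X_t)$ lies in each cube, using zero for empty cubes. The averages are clipped to $[-L,L]$ and rounded towards zero to multiples of $1/N$, which gives $\hat\mu$. It then applies (2.2) to $y_t-\hat\mu(X_{t-1},X_t)$ on the last third of the block.

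## 3 Choice of tuning parameters

Let $T_0$ be a large constant depending only on the constants of Appendix A, and put $d=\lceil\kappa\rceil+1$ and $D=4d^2$. Both estimators use $T=\max(T_0,32L)$. The direct estimator uses $K=\max(D,\lceil\log_2n\rceil)$. For Hölder exponent $s$, the residual estimator uses the fixed degree $K=\max(D,\lceil20q/s\rceil)$. The number $J$ sets the confidence level.

## 4 Asymptotic properties

Let $\mathcal P(L)$ be the class of models satisfying Assumptions A1–A4 and B1, and let $\mathcal P(L,s)$ be the subclass also satisfying the Hölder condition B2. For a subvector $\psi_k$ of $\theta_k$, the minimax error is
$$\mathcal R_n(\psi;\mathcal P)=\inf\Big\{r:\ \sup_{P\in\mathcal P}P\big(\max_{k\le p}\|\hat\psi_k-\psi_k\|>r\big)\le\tfrac14\ \text{ for some estimator }\hat\psi\Big\}.$$
Positive constants $c,C,n_0$ depend only on $q,b,\kappa_0,\kappa$ of Appendix A. In Theorem 3 they may also depend on $L$ and $s$.

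**Theorem 1.** *Let $n\ge n_0$, $2\le L\le n^{1/\kappa}$ and $J\le n^{1/3}$. For every model in $\mathcal P(L)$, with probability at least $1-2p\,2^{-J}$, the direct estimator satisfies*
$$\max_{k\le p}\Big\{|\hat\alpha_k-\alpha_k|+|\hat\gamma_k-\gamma_k|+L^{-2}|\hat\omega_k-\omega_k|\Big\}\le C(\log n)^{\kappa}\sqrt{\frac{JL^\kappa}{n}}.$$

**Theorem 2.** *Let $p\ge1$.*

*(I) If $2\le L\le n^{1/\kappa}$, then*
$$\mathcal R_n(\alpha;\mathcal P(L))\ge\frac{c}{\log L}\sqrt{\frac{L^\kappa}{n}}.$$

*(II) If $L\ge n^{h}$ for a fixed $h>1/\kappa$, then $\liminf_n\mathcal R_n(\alpha;\mathcal P(L))>0$.*

*Both bounds hold within (1.1), with known $\beta$, zero loadings, Markov factors with uniform marginal law, normal innovations, $\omega_k=1$ and $\gamma_k=0$.*

**Remark 1.** Take $J$ to be the smallest odd integer exceeding $\log_2(8p)$. For polynomial $p$, Theorems 1 and 2 then determine $\mathcal R_n((\alpha,\gamma);\mathcal P(L))$ up to logarithms. Over this class, observing the factors improves the minimax rate by at most a logarithmic factor.

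**Theorem 3.** *Fix $L\ge2$ and $s\in(0,1]$, and let $n\ge n_0$.*

*(I) Let $J\le n^{1/3}$. For every model in $\mathcal P(L,s)$, with probability at least $1-2p\,2^{-J}$, the residual estimator satisfies $\max_k\|\hat\theta_k-\theta_k\|\le C\sqrt{J/n}$.*

*(II) If $\log p\le n^{1/4}$, then*
$$c\sqrt{\frac{\log(2p)}n}\le\mathcal R_n(\theta;\mathcal P(L,s))\le C\sqrt{\frac{\log(2p)}n}.$$

**Remark 2.** For polynomial $p$, a suitable $J\asymp\log n$ gives the failure probability $O(n^{-1-\varepsilon})$ used by GBZ. We need no index structure, no density for the factors, and no assumption on dependence across series. On the other hand, GBZ allow general GARCH orders and do not assume a lower bound on the tails. Remark D.1 shows that this lower bound cannot simply be dropped from Theorem 1.

**Remark 3.** Two gaps remain. We do not know whether any logarithmic factor is necessary in Theorem 1. When $L$ grows, we do not claim that the extra factor $L^2$ for $\omega_k$ is sharp.

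## APPENDIX

## Appendix A: Regularity conditions

Fix $q\ge1$, $8<\kappa_0<\kappa$ and $0<b\le b_0$. Here $b_0=b_0(\kappa_0,\kappa)<1$ is small enough for the classes to contain the normal ARCH examples of Appendix D. The upper bounds hold for every $b\in(0,1)$.

**Assumption A1.** $\{X_t\}$ is strictly stationary, takes values in $[0,1]^q$, and is independent of the errors.

**Assumption A2.** The strong mixing coefficients at lag $j$ of $\{X_t\}$ and of each $\{\epsilon_{k,t}\}_t$ are at most $b^{-1}e^{-bj}$.

**Assumption A3.** Each $\{\epsilon_{k,t}\}_t$ is a strictly stationary causal solution of (1.3), with i.i.d. innovations of mean 0 and variance 1. Its parameter $\vartheta_k$ lies in
$$\Theta=\{\vartheta:\ \omega,\lambda\in[b,1/b],\ \alpha\ge b,\ \gamma\ge0,\ \alpha+\gamma\le1\}.$$

**Assumption A4.** For each $k$ there is $\xi_k\in[\kappa_0,\kappa]$ such that $bx^{-\xi_k}\le P(|\epsilon_{k,0}|>x)\le b^{-1}x^{-\xi_k}$ for all $x\ge1$.

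**Assumption B1.** Each $\mu_k$ is measurable and $|\mu_k|\le L$.

**Assumption B2.** $|\mu_k(w)-\mu_k(w')|\le L\|w-w'\|^s$ for all $k$ and $w,w'\in[0,1]^{2q}$.

Power tails are the usual behaviour of GARCH. Suppose $\eta$ has a density, $E(\alpha\eta^2+\gamma)^{\xi/2}=1$ for some $\xi>0$, and $\eta$ has a moment of order above $\xi$. Then $x^\xi P(|\epsilon_0|>x)$ has a positive finite limit (Goldie, 1991; Mikosch and Stărică, 2000). For normal or Student innovations, such a $\xi$ exists and exceeds 8 when $E(\alpha\eta^2+\gamma)^4<1$. GBZ also assume more than eight moments.

## Appendix B: Identification modulo polynomials

Fix one series, with tail index $\xi$. The Paley–Zygmund inequality gives $P(|\eta_0|>1/2)\ge c$. Together with A3 and A4, this yields
$$P(\sigma_1>x)\le Cx^{-\xi},\qquad\sigma_1^2\ge b\epsilon_0^2.\tag{B.1}$$
In this appendix the tilted quantities refer to $z=\epsilon$. Put $Q_t=E_u\sigma_t^4$ and $\rho_2=\rho^2+\tau$.

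**Lemma B.1.** *For $t\ge1$,*
$$S_{t+1}=\omega+\rho S_t,\qquad Q_{t+1}=\omega^2+2\omega\rho S_t+\rho_2Q_t,$$
$$F_t=(1+\lambda)Q_t-3S_t^2,\qquad G_t=\nu Q_t-\rho S_t^2.$$
*Moreover, $A_T(\vartheta)\Gamma^{\epsilon/T}$ is constant in $u$.*

**Proof.** For $t\ge1$, $\eta_t$ is independent of the past, which includes the weight $e^{iu\epsilon_0}$. Hence $E_u\epsilon_t=E_u\epsilon_t\epsilon_{t+1}=0$, $S_t=E_u\sigma_t^2$ and $E_u\epsilon_t^4=(1+\lambda)Q_t$. The recursion $\sigma_{t+1}^2=\omega+(\alpha\eta_t^2+\gamma)\sigma_t^2$ gives the formulas for $S_{t+1}$ and $Q_{t+1}$. It also gives $E_u\epsilon_t^2\epsilon_{t+1}^2=\omega S_t+\nu Q_t$. The formulas for $F_t$ and $G_t$ follow.

Write $\equiv$ for equality up to a constant. Then
$$G_{t+1}-\rho^2G_t\equiv\nu\tau Q_t+2\omega\rho\alpha\lambda S_t,\qquad F_2-\rho^2F_1\equiv(1+\lambda)\tau Q_1+2\omega\rho(\lambda-2)S_1.$$
Therefore
$$(G_3-\rho^2G_2)-\rho_2(G_2-\rho^2G_1)\equiv2\omega\rho\{\nu\tau+\alpha\lambda(\rho-\rho_2)\}S_1=\zeta S_1.$$
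The third row of $A_1(\vartheta)\Gamma^\epsilon$ is constant because $\chi\nu=1+\lambda$ and $\lambda-2-\chi\alpha\lambda=\chi\rho-3$. Finally, for every $\vartheta'$,
$$A_T(\vartheta')\Gamma^{\epsilon/T}(u)=\operatorname{diag}(T^{-2},T^{-4},T^{-4})\,A_1(\vartheta')\Gamma^\epsilon(u/T).\tag{B.2}$$
This proves the last assertion. ∎

Put $\phi_j(u)=E(\sigma_1^{2j}e^{iu\epsilon_0})$ for $j=0,1,2$. Then $S_1=\phi_1/\phi_0$ and $Q_1=\phi_2/\phi_0$. Let $\bar S=S_1-S_1(0)$. By Lemma B.1, every entry of $\Gamma^\epsilon$ is a real linear combination of $1,Q_1,\bar S,\bar S^2$. We now bound how well such combinations can be approximated by polynomials.

For $R\ge T_0$, let $O_*(\delta)$ denote a function that is uniformly within $C\delta$ of a polynomial of degree at most $D$ on $[-1/R,1/R]$.

**Lemma B.2.** *For $j=0,1,2$, $\phi_j=O_*(R^{2j-\xi})$. There are numbers $w_1,w_2$, not depending on $R$, with $|w_1|\le C$ and $c\le|w_2|\le C$, such that*
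$$Q_1=\phi_2+O_*(R^{2-\xi}),\qquad\bar S=\phi_1+O_*(R^{-\xi}),\qquad\bar S^2=2(w_1u+w_2u^2)\phi_1+O_*(R^{-1-\xi}).$$

**Proof.** Expand $e^{iu\epsilon_0}$ to degree $d-1$ on $\{|\epsilon_0|\le R\}$ and discard the complement. By (B.1), the resulting error in $\phi_j$ is at most
$$E\{\sigma_1^{2j}\min(1,|\epsilon_0|/R)^d\}\le CR^{2j-\xi}.$$

We use a product rule. If $f_i$ is within $\delta_i$ of a polynomial $P_i$, then $f_1f_2$ is within $\delta_1\sup|f_2|+\delta_2\sup|f_1|+\delta_1\delta_2$ of $P_1P_2$. All degrees arising below are at most $2(d^2+d)\le D$.

Since $E\epsilon_0=0$, we have $|1-\phi_0|\le CR^{-2}$, and so
$$1/\phi_0-1=\sum_{l=1}^d(1-\phi_0)^l+O(R^{-2d}).$$
This function is both $O(R^{-2})$ and $O_*(R^{-\xi})$. Multiplying it by $\phi_2$ and by $\phi_1$ gives the statements for $Q_1$ and $\bar S$.

Taylor's formula gives $\bar S=w+O(R^{-3})$, where $w(u)=w_1u+w_2u^2$, $w_1=iE(\sigma_1^2\epsilon_0)$ and
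$$-2w_2=\operatorname{cov}(\sigma_1^2,\epsilon_0^2)=\alpha\operatorname{var}(\epsilon_0^2)+\gamma\operatorname{var}(\sigma_0^2)\ge\alpha\lambda\omega^2\ge b^4.$$
Now $\bar S^2-2w\phi_1=2w(\bar S-\phi_1)-w^2+(\bar S-w)^2$. By the product rule, each term on the right is $O_*(R^{-1-\xi})$. ∎

**Lemma B.3.** *There is a bounded function $\psi$ on $[-1,1]$, vanishing near zero and depending only on $b,\kappa_0,\kappa$, such that $\int\psi(v)v^l\,dv=0$ for all integers $-2\le l\le D$, and*
$$\Big|\int\psi(v)\phi_j(v/R)\,dv\Big|\ge cR^{2j-\xi},\qquad j=1,2,\quad R\ge T_0.$$

**Proof.** Let $f$ be a smooth even probability density supported in $(-1/2,1/2)$, and put $\psi_0=(-1)^{D+1}(f*f)^{(2D+2)}$. Its moments of orders $0,\dots,D$ vanish. Its Fourier transform $\hat\psi_0(x)=x^{2D+2}\hat f(x)^2$ is nonnegative, and is positive for $0<|x|\le1$. Put $\delta=(b^2/2)^{1/8}$ and take $T_0\ge1/\delta$. By A4 and (B.1),
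$$\int\psi_0(v)\phi_j(v/R)\,dv=E\{\sigma_1^{2j}\hat\psi_0(\epsilon_0/R)\}\ge cR^{2j}P(\delta R<|\epsilon_0|\le R)\ge cR^{2j-\xi}.$$

Let $\mathcal K$ be the space of bounded functions that vanish near zero and have zero moments of orders $-2,\dots,D$. Suppose $g\in L^\infty$ annihilates $\mathcal K$. On each set $\{\varepsilon\le|v|\le1\}$, it is almost everywhere a linear combination of $v^{-2},\dots,v^D$. The coefficients do not depend on $\varepsilon$, and boundedness excludes the negative powers. Thus $g$ annihilates $\psi_0$. By the Hahn–Banach theorem, $\psi_0$ lies in the $L^1$ closure of $\mathcal K$.

By Lemma B.2, replacing $\psi_0$ with $\psi\in\mathcal K$ changes the integral by at most $C\|\psi-\psi_0\|_1R^{2j-\xi}$. Choose $\psi$ close enough to $\psi_0$. ∎

**Lemma B.4.** *Let $H=c_0Q_1+c_1\bar S+c_2\bar S^2$, with arbitrary real coefficients. For $T\ge T_0$ and $K\ge D$,*
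$$\|H(\cdot/T)\|_K\ge cK^{1/2-\kappa}\,T^{-\xi}\big(|c_0|T^4+|c_1|T^2\big).$$

**Proof.** Assume the coefficients are not all zero, and put
$$W(R)=R^{-\xi}\max\{|c_0|R^4,\ |c_1|R^2,\ |c_2w_1|R,\ |c_2|\}.$$
Lemma B.2 gives
$$H=c_0\phi_2+c_1\phi_1+2c_2w_1u\phi_1+2c_2w_2u^2\phi_1+O_*(W(R)/R).\tag{B.3}$$
Each of the four main terms is $O_*$ of $R^{-\xi}$ times the corresponding entry of the maximum.

Let $P$ be a polynomial of degree at most $K$ such that $e=\|(H-P)(\cdot/T)\|_{L^2[-1,1]}$ equals $\|H(\cdot/T)\|_K$. We may assume $e\le W(T)$, since otherwise the claim holds.

(a) *On a shorter interval, $P$ is nearly of degree $D$.* By (B.3) with $R=T$, there is $P_0$ of degree at most $D$ such that $P_1=(P-P_0)(\cdot/T)$ has $L^2$ norm at most $CW(T)$. The classical inequalities of Nikolskii and Bernstein (DeVore and Lorentz, 1993, Chapter 4) give
$$\sup_{[-1,1]}|P_1|\le CK\|P_1\|_{L^2},\qquad\sup_{[-1/2,1/2]}|P_1^{(D+1)}|\le CK^{D+1}\sup_{[-1,1]}|P_1|.$$
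Let $B\ge2$ be a large constant and let $R\ge R_1:=BTK^{1+1/\kappa}$. By Taylor's formula, on $[-1/R,1/R]$ the polynomial $P$ is within
$$CK^{D+2}(T/R)^{D+1}W(T)\le CK^{D+2}(T/R)^{D+1-\kappa}W(R)\le CW(R)/B$$
of a polynomial of degree at most $D$. The last step uses $D\ge\kappa(\kappa+2)$.

(b) *At some scale, one term dominates.* The four entries defining $W$ have distinct integer exponents. For any two nonzero entries, the values of $\log R$ at which their ratio lies in $[1/B,B]$ form an interval of length at most $2\log B$. There are at most six pairs. So for some $R\in[R_1,B^{13}R_1]$, one entry is at least $B$ times each of the others. Fix this $R$.

(c) *Testing.* Take $l=0,0,1,2$ according as the first, second, third or fourth entry dominates. The function $\psi(v)v^{-l}$ is bounded and annihilates polynomials of degree at most $D$. Integrate $(H-P)(v/R)$ against it. By Lemma B.3, the dominant term of (B.3) contributes at least $cW(R)$ in modulus. By (a), (b) and $R\ge B$, everything else contributes at most $CW(R)/B$.

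These constants do not depend on $B$. For $B$ large enough, the Cauchy–Schwarz inequality therefore gives $cW(R)\le(R/T)^{1/2}e$. Hence
$$e\ge c\,(T/R)^{\xi-3/2}\,T^{-\xi}\max(|c_0|T^4,|c_1|T^2).$$
It remains to note that $R/T\le CK^{1+1/\kappa}$ and $(1+1/\kappa)(\kappa-3/2)\le\kappa-1/2$. ∎

## Appendix C: Proofs of Theorem 1 and Theorem 3(I)

We use two standard facts on strong mixing (Bradley, 2007). The coefficient of a pair of independent processes is at most the sum of their coefficients. If real variables $U,V$ are measurable for two $\sigma$-fields with coefficient $a$, then Davydov's inequality gives $|\operatorname{cov}(U,V)|\le Ca^{1-2/\varsigma}\|U\|_\varsigma\|V\|_\varsigma$ for $\varsigma>2$.

**Lemma C.1.** *Assume A1–A4. Let $m_t$ be a fixed measurable function of $(X_{t-1},X_t)$ with $|m_t|\le T/16$. Let $0<r\le T/16$, $T\ge T_0$, $K\ge D$ and $N\ge C$. Apply (2.2) to $N$ consecutive values of $m_t+\epsilon_t$, and put*
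$$\Delta=\sqrt{T^{-\xi}(\log T)/N}+2^{-K}N^{-1/2}+(8r/T)^K+P(|m_0|>r).$$
*With probability at least $31/32$,*
$$|\hat\alpha-\alpha|+|\hat\gamma-\gamma|+T^{-2}|\hat\omega-\omega|\le CK^{\kappa-1/2}T^\xi\Delta.$$

**Proof.** (a) *Sampling error.* Write $M=M'+M''$ and $\hat M=\hat M'+\hat M''$. A single prime restricts the summand containing $e^{iuz_t}$ to $\{|\epsilon_t|\le T/16\}$, and a double prime restricts it to the complement.

Put $Z=(1+\max_{1\le j\le4}|z_j|)^4$ and $\varsigma=1+\kappa_0/8$, so that $8<4\varsigma<\kappa_0$. We have
$$Z^\varsigma\le C+C\sum_{j=1}^4|\epsilon_j/T|^{4\varsigma}1\{|\epsilon_j|>T\}.$$
Thus A4 gives
$$EZ^\varsigma\le C,\qquad E\big(Z^\varsigma;\ |\epsilon_0|>T/16\big)\le CT^{-\xi}.\tag{C.1}$$

The functions $M'$ and $\hat M'$ are entire, since they involve only $|z_t|\le1/8$ in the exponent. Expanding the exponential and applying Davydov's inequality to each coefficient gives
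$$E\sup_{u\in\mathbb C,\,|u|\le2}|\hat M'-M'|\le CN^{-1/2}.\tag{C.2}$$
For real $u$, the summands of $\hat M''$ have covariances at lag $j$ of modulus at most $C\min(T^{-\xi},e^{-cj})$. This follows from (C.1) by the Cauchy–Schwarz and Davydov inequalities. Summing over $j$, and using (C.1) again, we get
$$E\int_{-1}^1|\hat M''-M''|^2\le\frac{CT^{-\xi}\log T}N,\qquad\sup_{u\in\mathbb R}|M''|+E\sup_{u\in\mathbb R}|\hat M''|\le CT^{-\xi}.\tag{C.3}$$
By Markov's inequality, (C.2) and (C.3) hold without the expectations, with a larger $C$, on an event of probability at least $31/32$. We work on this event.

Let $\mathcal D=\{M:|M_{\mathbf 0}-1|\le1/2,\ |M|\le C\}$. On this compact convex set, $\Psi$ is analytic with bounded first and second derivatives. Since $e^{1/4}-1<0.3$, for large $T_0$ and $N$ the set $\mathcal D$ contains $M'(u)$ and $\hat M'(u)$ for complex $|u|\le2$. It also contains $M(u)$ and $\hat M(u)$ for $u\in[-1,1]$. Write
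$$\hat\Gamma-\Gamma^z=\{\Psi(\hat M')-\Psi(M')\}+\int_0^1\big\{\nabla\Psi(\hat M'+v\hat M'')\hat M''-\nabla\Psi(M'+vM'')M''\big\}\,dv.$$
The first term is analytic and $O(N^{-1/2})$ on the disc of radius 2. By Cauchy's estimates, it is within $C2^{-K}N^{-1/2}$ of its Taylor polynomial of degree $K$ on $[-1,1]$. The second term is bounded by $C|\hat M''-M''|+CT^{-\xi}N^{-1/2}$. Hence $\|\hat\Gamma-\Gamma^z\|_K\le C\Delta$.

(b) *The systematic part.* By (2.1), $\Gamma^z=\Gamma^{\epsilon/T}+\Gamma^{m/T}$. Replacing $m_t$ with $m_t1\{|m_t|\le r\}$ changes $\Gamma^{m/T}$ by at most $CP(|m_0|>r)$ on $[-1,1]$. After this replacement, the moment vector lies in $\mathcal D$ on the complex disc of radius $T/(8r)\ge2$. Cauchy's estimates bound the Taylor remainder on $[-1,1]$ by $C(8r/T)^K$. Therefore
$$\|\hat\Gamma-\Gamma^{\epsilon/T}\|_K\le C\Delta.\tag{C.4}$$

(c) *Recovering the parameters.* The matrices $A_T$ are uniformly bounded on $\Theta$. By (2.2), (C.4) and Lemma B.1,
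$$\|A_T(\hat\vartheta)\Gamma^{\epsilon/T}\|_K\le\|A_T(\vartheta)\hat\Gamma\|_K+C\Delta\le C\Delta.$$
Put $\delta=K^{\kappa-1/2}T^\xi\Delta$. We may assume that $\delta$ is below a small constant, because $\Theta$ is bounded. Hats will denote values at $\hat\vartheta$.

Use Lemma B.1 to expand the rows of $A_1(\hat\vartheta)\Gamma^\epsilon$ in $1,Q_1,\bar S,\bar S^2$. Then (B.2) and Lemma B.4 bound the following coefficients.

| Row | Coefficient of | Value | Bound on its modulus |
|---|---|---|---|
| 1 | $\bar S$ | $\rho-\hat\rho$ | $C\delta$ |
| 2 | $Q_1$ | $\nu(\rho_2-\hat\rho^2)(\rho_2-\hat\rho_2)$ | $C\delta$ |
| 3 | $Q_1$ | $\nu(\rho_2-\hat\rho^2)(\chi-\hat\chi)$ | $C\delta$ |
| 2 | $\bar S$ | $\zeta-\hat\zeta+O(\lvert\rho-\hat\rho\rvert+\lvert\rho_2-\hat\rho_2\rvert)$ | $CT^2\delta$ |

The last value is found by subtracting the second row at the true $\vartheta$, which is constant.

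The first line gives $\rho_2-\hat\rho^2\ge\tau/2\ge b^3/2$. So $\rho,\tau,\chi$ are estimated within $C\delta$, and $\zeta$ within $CT^2\delta$. As a function of $(\alpha,\rho,\tau)$,
$$\chi=\frac{\alpha^2+\tau}{\rho\alpha^2+\tau\alpha},\qquad\frac{\partial\chi}{\partial\alpha}=\frac{\tau(\alpha^2-2\rho\alpha-\tau)}{(\rho\alpha^2+\tau\alpha)^2}\le-c\quad\text{for }b\le\alpha\le2\rho.$$
Its other partial derivatives are bounded, and $b\le\hat\alpha\le\hat\rho\le2\rho$. Hence $|\hat\alpha-\alpha|\le C\delta$. The remaining bounds follow from $\gamma=\rho-\alpha$ and $\omega=\zeta\alpha/\{2\rho^2\tau(1-\gamma)\}$, where $1-\gamma\ge b$. ∎

**Lemma C.2.** *Let $n\ge n_0$ and $J\le n^{1/3}$. Suppose that, for each series and each block, given coordinatewise error bounds hold with probability at least $15/16$. Then the medians satisfy these bounds for all series with probability at least $1-2p\,2^{-J}$.*

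**Proof.** The median of a series can fail only if at least $(J+1)/2$ of its blocks fail. By mixing, a given set of that many blocks fails with probability at most $16^{-J/2}+CJe^{-cN}$. There are at most $2^J$ such sets, and $N\ge cn^{2/3}$. So each series fails with probability at most $2\cdot2^{-J}$. Sum over the series. ∎

**Proof of Theorem 1.** Apply Lemma C.1 with $m_t=\mu(X_{t-1},X_t)$ and $r=T/16$. Here $T\asymp L$ and $T^\xi\le CL^\kappa\le Cn$. Therefore $2^{-K}\le1/n\le C\sqrt{T^{-\xi}/N}$, and $\Delta\le C\sqrt{T^{-\xi}(\log n)/N}$. The bound of Lemma C.1 is at most $C(\log n)^\kappa\sqrt{L^\kappa/N}$. Lemma C.2 completes the proof. ∎

**Proof of Theorem 3(I).** There are $n_c\le CN^{1/20}$ cubes. Call a cube heavy if its probability $\pi$ is at least $N^{-1/2}/n_c$. The other cubes have total probability at most $N^{-1/2}$.

For a heavy cube, let $\hat\pi$ be its relative frequency in the first third of the block. Let $\bar e$ be the average, over that third, of $\epsilon_t$ times the indicator of the cube. Mixing gives $\operatorname{var}(\hat\pi)\le C\pi(\log N)/N$. The errors are centred, uncorrelated and independent of the factors, so $E\bar e^2\le C\pi/N$.

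Since $N\pi\ge cN^{9/20}$, Chebyshev's inequality shows that, with probability at least $1-CN^{-3/10}$, every heavy cube has $\hat\pi\ge\pi/2$ and $|\bar e|\le\pi N^{-1/20}$. In that case $|\hat\mu-\mu|\le r:=CN^{-s/(40q)}$ on all heavy cubes.

Fix a possible value $f$ of $\hat\mu$ with this last property, and put $m_t=(\mu-f)(X_{t-1},X_t)$. Then $|m_t|\le2L\le T/16$ and $P(|m_0|>r)\le N^{-1/2}$. Also $T$ and $K$ are fixed, and $r^K\le CN^{-1/2}$. By Lemma C.1, the estimate computed from the last third using $f$ has error at most $CN^{-1/2}$ outside an event $\mathcal B_f$ of probability at most $1/32$.

The middle third separates $\mathcal B_f$ from $\{\hat\mu=f\}$, so
$$P(\hat\mu=f,\ \mathcal B_f)\le P(\hat\mu=f)/32+Ce^{-cN}.$$
There are at most $(2LN+1)^{n_c}=e^{o(N)}$ possible values of $f$. Summing over them, the block fails with probability at most $1/16$ for large $N$. Apply Lemma C.2. ∎

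## Appendix D: Proofs of Theorem 2 and Theorem 3(II)

Let $\mathrm{ARCH}(a)$ be the stationary chain $\epsilon_t=\eta_t(1+a\epsilon_{t-1}^2)^{1/2}$ with standard normal innovations. Write $\pi_a(x,y)$ for its transition density and $\varphi$ for the standard normal density.

The function $a(\xi)=(E|\eta|^\xi)^{-2/\xi}$ is smooth with negative derivative. Put $a_0=a(\kappa)$ and $a_1=a(\kappa_0)$, so that $a_0<a_1<105^{-1/4}<1/3$. On $[a_0,a_1]$, its inverse satisfies
$$0\le\kappa-\xi(a)\le C(a-a_0).\tag{D.1}$$

We split the chain as in Nummelin (1978). Put $\varrho(x)=\frac12(1+x^2)^{-1/2}$, so that $\varrho(x)\varphi(y)\le\pi_a(x,y)/2$. Given the path, mark each time $t$ independently with probability $\varrho(\epsilon_{t-1})\varphi(\epsilon_t)/\pi_a(\epsilon_{t-1},\epsilon_t)$. Given the past, time $t$ is then marked with probability $\varrho(\epsilon_{t-1})$, and if it is marked, $\epsilon_t$ has density $\varphi$.

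For two independent marked chains $\epsilon\sim\mathrm{ARCH}(a)$ and $\epsilon'\sim\mathrm{ARCH}(a')$, call $t$ a *renewal* if both are marked. The renewals cut the pair into i.i.d. cycles. Let $\ell$ be the length of a cycle.

**Lemma D.1.** *The following hold uniformly in $a,a'\in[a_0,a_1]$.*

*(i) $P(\ell>j)\le C(0.97)^j$, and the strong mixing coefficients of $\mathrm{ARCH}(a)$ obey the same bound.*

*(ii) $cx^{-\xi(a)}\le P(|\epsilon_0|>x)\le Cx^{-\xi(a)}$ for $x\ge1$.*

**Proof.** (i) Put $V_t=\epsilon_t^2+\epsilon_t'^2$. Given the past, a renewal occurs at $t+1$ with probability at least $1/\{4(1+V_t)\}$. Hence
$$E\big\{(100+V_{t+1})1(\text{no renewal at }t+1)\mid\text{past}\big\}\le102-\frac{25}{1+V_t}+\frac{V_t}3\le0.97(100+V_t).$$
Iterating, the probability of no renewal at times $1,\dots,j$ is at most $C(0.97)^j$, whether we start at a renewal or in stationarity. Now take $a=a'$ and merge the two chains at their first renewal. This bounds the mean total variation distance between the $j$-step law and the stationary law. For a Markov chain, that distance dominates the strong mixing coefficient.

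(ii) Put $h=\xi(a)/2$ and $\Pi_j=\prod_{i=1}^ja\eta_i^2$. The variable $1+a\epsilon_0^2$ has the law of $Y=\sum_{j\ge0}\Pi_j$. So it suffices to show $P(Y>x)\asymp x^{-h}$ for $x\ge1$. The sequence $\Pi_j^h$ is a martingale of mean one, and it tends to zero almost surely.

Let $j_x$ be the first $j$ with $\Pi_j>x$. The martingale is bounded before $j_x$, so optional stopping gives $E(\Pi_{j_x}^h;\ j_x<\infty)=1$. For normal $\eta$ and $y\ge1$,
$$E\{(a\eta^2)^h;\ a\eta^2>y\}\le Cy^hP(a\eta^2>y).$$
Apply this conditionally at each step, with $y=x/\Pi_{j-1}$. We get $1\le Cx^hP(j_x<\infty)\le Cx^hP(Y>x)$.

For the upper bound, the maximal inequality gives $P(\sup_j\Pi_j>y)\le y^{-h}$. Suppose $Y>x\ge\sup_j\Pi_j$. Then for some $i\ge1$, the band $(xe^{-i},xe^{1-i}]$ is visited more than $l_i=e^{i-1}/(2i^2)$ times. This band is reached with probability at most $x^{-h}e^{ih}$. Given the first visit, that many visits have probability at most $\sum_{j\ge l_i-1}P(\Pi_j>1/e)\le C3^{-l_i}$, because $E\Pi_j=a^j$. Therefore
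$$P(Y>x)\le x^{-h}\Big(1+C\sum_ie^{ih}3^{-l_i}\Big)\le Cx^{-h}.\qquad∎$$

By Lemma D.1, we can fix $b_0$ so that $\sqrt\omega$ times $\mathrm{ARCH}(a)$ satisfies A2–A4 for all $\omega\in[1,2]$ and $a\in[a_0,a_1]$.

Let $[x]_L$ denote $x$ clipped to $[-L,L]$. For $0<\delta\le a_1-a_0$ and $v\in[0,1]$, take independent chains
$$\epsilon\sim\mathrm{ARCH}(a_0+v\delta),\qquad\epsilon'\sim\mathrm{ARCH}(a_0+(1-v)\delta).$$
Let $P_v$ be the law of the sequence $y_t=\epsilon_t+[\epsilon_t']_L$, $1\le t\le n$.

**Lemma D.2.** *For $L\ge2$,*
$$\mathrm{TV}(P_0,P_1)^2\le C\delta^2L^{-\kappa+C\delta}(n+\log L)(\log L)^2.$$

**Proof.** (a) *The score of a cycle.* A cycle records its length, and the values and marks of both chains at its times $0,\dots,\ell-1$. Its density $f_v$ is a product of four kinds of factor:

- the initial densities $\varphi(\epsilon_0)\varphi(\epsilon_0')$;
- $\varrho\varphi$ for each marked step of either chain;
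- $\pi_a-\varrho\varphi$ for each unmarked step of a chain with parameter $a$;
- the final renewal probability $\varrho(\epsilon_{\ell-1})\varrho(\epsilon'_{\ell-1})$.

Only the third kind depends on $v$, and
$$|\partial_a\log(\pi_a-\varrho\varphi)|\le2|\partial_a\log\pi_a|\le(1+\eta_t^2)/a.$$
So $|\partial_v\log f_v|\le C\delta\Sigma$, where $\Sigma=\ell+\sum_{t=1}^{\ell-1}(\eta_t^2+\eta_t'^2)$. Under $f_v$, the variable $\Sigma$ has uniformly exponential tails. Indeed, $\Sigma>10j$ implies that $\ell>j$ or that a sum of $2j$ squared independent standard normals exceeds $9j$.

(b) *Cycles with a large value.* Let $\mathcal E$ be the set of cycles in which either chain leaves $[-L,L]$. The renewal-reward formula, Lemma D.1 and (D.1) give
$$\int_{\mathcal E}f_v\le E_v\ell\,\{P(|\epsilon_t|>L)+P(|\epsilon_t'|>L)\}\le CL^{-\kappa+C\delta},$$
where the two probabilities are stationary ones. For $i=0,1$, the Cauchy–Schwarz inequality in $v$ gives
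$$h_i:=\int_{\mathcal E}\ell^i\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le C\delta^2\sup_vE_v(\Sigma^{2+i};\mathcal E)\le C\delta^2L^{-\kappa+C\delta}(\log L)^{2+i}.$$
The last step splits the expectation at $\Sigma=C\log L$.

(c) *The exchange.* Exchanging the two chains carries $f_1$ to $f_0$ and preserves $\mathcal E$ and $\ell$. Outside $\mathcal E$ there is no clipping, so the exchange also preserves the observed values $y_t$. Consequently
$$f_*=f_0\,1_{\mathcal E^c}+f_1\,1_{\mathcal E}$$
is a probability density. It gives the length and the observed values of a cycle the same joint law as $f_1$ does.

The sample is determined by the observed values in the cycle covering time 1, the position of time 1 in that cycle, and the observed values in the next $n$ cycles. In stationarity, the first cycle and the position have joint density $f_v/E_v\ell$. The later cycles are independent of them and i.i.d. with density $f_v$. The mean length is at least one, and is the same under $f_0$, $f_1$ and $f_*$.

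We may therefore generate $P_1$ from $f_*$. Squared Hellinger distance is subadditive over independent components, does not increase under measurable maps, and bounds $\mathrm{TV}^2$. Hence $\mathrm{TV}(P_0,P_1)^2\le h_1+nh_0$. ∎

**Proof of Theorem 2.** We must realise $[\epsilon_t']_L$ as a function of observed factors that reveal almost nothing about it. We randomise the regression function on fine cells, as is usual in lower bounds for variance estimation (see Shen *et al.*, 2020).

Fix $v\in\{0,1\}$, and let $\mathsf F_v$ be the distribution function of $\epsilon_t'$. It is continuous and strictly increasing. Put $n_c=8(n+1)^2$. Let $I_t$ be i.i.d. uniform on $\{0,\dots,n_c-1\}$ and independent of the chains. Write $\langle\cdot\rangle$ for the fractional part. For a vector $U\in[0,1)^{n_c}$, define the first factor and the intercept by
$$X_{t,1}=\frac{I_t+\langle\mathsf F_v(\epsilon'_{t+1})+U_{I_t}\rangle}{n_c},\qquad g_1(x)=\Big[\mathsf F_v^{-1}\big(\langle n_cx-U_{\lfloor n_cx\rfloor}\rangle\big)\Big]_L,$$
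with $g_1=0$ at the finitely many points where this is undefined. The other factors are i.i.d. uniform, $\beta=(1,0,\dots,0)^{\rm T}$, and the loadings are zero. Series $2,\dots,p$ are independent $\mathrm{ARCH}(a_0)$ processes.

For fixed $U$, the factor $X_{t,1}$ is a one-to-one function of $(I_t,\epsilon'_{t+1})$. So $\{X_t\}$ is a stationary Markov chain with uniform marginal law. It is independent of the errors and satisfies A2. Also $g_1(X_{t-1}^{\rm T}\beta)=[\epsilon_t']_L$. The model therefore belongs to $\mathcal P(L)$, with $\alpha_1=a_0+v\delta$.

Now draw $U$ uniformly. With probability at least $7/8$, the indices $I_0,\dots,I_n$ are distinct. Given distinct indices, the fractional parts in $X_{0,1},\dots,X_{n,1}$ are i.i.d. uniform and independent of both chains, for either $v$. So the two mixture laws of the full data are within $\mathrm{TV}(P_0,P_1)+1/8$ in total variation.

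Suppose $\mathrm{TV}(P_0,P_1)\le1/8$. By Le Cam's two-point argument, every estimator then errs by at least $\delta/2$ with probability at least $3/8$, for some $v$ and $U$. Thus $\mathcal R_n(\alpha;\mathcal P(L))\ge\delta/2$.

For (I), take $\delta=c\sqrt{L^\kappa/n}/\log L$. Then $\delta\log L\le c$ and $\log L\le n$, so Lemma D.2 gives $\mathrm{TV}(P_0,P_1)\le1/8$ for small $c$.

For (II), the classes increase with $L$, so we may take $L=n^h$. Fix $\delta$ so small that $h(\kappa-C\delta)>1$. The bound in Lemma D.2 then tends to zero. ∎

**Remark D.1.** Take innovations uniform on $[-\sqrt3,\sqrt3]$, with $\omega=1$, $\gamma=0$ and $\alpha\in\{1/12,1/6\}$. Both processes are bounded by $\sqrt6$ and satisfy Doeblin's condition. For small $b$, they meet every assumption except the lower bound in A4. With $L=3$ there is no clipping, and the exchange gives $P_0=P_1$. The construction above then shows that no estimator of $\alpha$ is uniformly consistent.

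**Proof of Theorem 3(II).** The upper bound is part (I), with $J$ the smallest odd integer exceeding $\log_2(8p)$.

For the lower bound, take i.i.d. factors, $\mu_k=0$, and independent series with normal innovations, $\alpha_k=a_0$ and $\gamma_k=0$. Put $\delta=c\sqrt{\log(3p)/n}\le1/3$. Consider the $3p$ models in which one series has $\omega_k=1+j\delta$, with $j\in\{1,2,3\}$, and all others have $\omega_k=1$. They are $\delta$-separated in the loss.

Compare one series under $\omega,\omega'\in[1,2]$. Its first observation is a mixture of centred normals whose variances are proportional to $\omega$. Each transition is centred normal with variance $\omega+a_0x^2$. By convexity and the chain rule, the Kullback–Leibler divergence is at most $Cn(\omega-\omega')^2$.

Any two of our models differ in at most two series. By Fano's inequality (Tsybakov, 2009, Chapter 2), every rule for choosing among them errs with average probability at least
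$$1-\frac{Cn\delta^2+\log2}{\log(3p)}>\frac14$$
when $c$ is small. Hence $\mathcal R_n(\theta;\mathcal P(L,s))\ge\delta/2$. ∎
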